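# Sharp Smoothness Limits of Constrained Push-Pull Over Time-Varying Unbalanced Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yu, Wen, and Zheng proved an $O(\ln T/\sqrt T)$ rate for a push-pull algorithm with nonidentical local constraints, assuming Lipschitz gradients. This paper determines how far that assumption and that rate can be improved for their algorithm. Step-sizes are nonincreasing and at most one, and the constraints are linearly regular. For convex objectives with $\nu$-Hölder gradients, the best worst-case error after $T$ steps is $\Theta(T^{-\nu/(1+\nu)})$. The lower bound uses two agents in the plane, and it holds for every such step-size sequence and every way of post-processing the run. On static or balanced topologies, the rate $O(T^{-1/2})$ holds for all $\nu$. For strongly convex objectives, the distance to the solution can remain above $T^{-\nu}$, which is sharp for $\nu\le1/2$. Finally, with step-sizes $(t+1)^{-\sigma}$, $0<\sigma\le1$, and $\nu<1$, the states converge if $\sigma>1/(1+\nu)$ and can oscillate forever if $\sigma<1/(1+\nu)$.

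**Index Terms.** Convex optimization, gradient tracking, Hölder smoothness, lower bounds, nonidentical local constraints, time-varying unbalanced topologies.

## I. Introduction

In many multi-agent problems, each agent holds both a private objective and a private constraint, and the communication links are one-way and change over time. A distributed method must then correct the bias caused by the network while enforcing constraints that no single agent knows.

Projected consensus was analyzed over balanced topologies in [2], and nonidentical constraints were treated over static unbalanced topologies in [3]. For unconstrained problems over time-varying digraphs, subgradient-push attains the rate $O(\ln T/\sqrt T)$ without any smoothness [4]. Push-pull methods [5]–[7] instead track the global gradient and converge linearly on smooth strongly convex problems. A projected version for a common constraint set appears in [8].

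Liu, Yu, Wen, and Zheng [1] combined push-pull with local projections and Polyak steps, placing a decaying step-size inside the tracker. They obtained convergence and the rate $O(\ln T/\sqrt T)$ for Lipschitz gradients, and they named a faster strongly convex rate as future work. Since their rate equals the nonsmooth rate of [4], one might expect that smoothness is only a convenience of their proof, or else that it can be exploited further. Theorems 1–3 below show that, over convex problems, neither is the case beyond a logarithm.

The closest limitations known to me concern smooth objectives. Exact worst-case linear rates of gradient tracking are computed in [9], and a lower bound for stochastic push-pull over time-varying digraphs is proved in [10] with noisy quadratics. Optimal last-iterate rates for a projected decentralized subgradient method are obtained in [11]. Hölder classes are a standard scale in centralized optimization [12], but I know of no earlier sharp rate on that scale for constrained gradient tracking.

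**Table I.** Guarantees for the algorithm of [1] with $\nu$-Hölder gradients and regular constraints. The first two rows use tuned step-sizes.

| Question | Static or balanced | Time-varying unbalanced |
|---|---|---|
| Convex: error | $O(T^{-1/2})$ | $\Theta(T^{-\nu/(1+\nu)})$ |
| Strongly convex: distance | $O(T^{-1/2})$ | $\Omega(T^{-\nu})$ and $O(T^{-\min\{\nu,1/2\}})$ |
| Convergence for $\alpha(t)=(t+1)^{-\sigma}$, $0<\sigma\le1$ | if $\sigma>1/2$ | if $\sigma>\frac1{1+\nu}$; can fail if $\sigma<\frac1{1+\nu}$ and $\nu<1$ |

The contributions are summarized in Table I. First, the worst-case convex rate is determined up to constants for every concave modulus of continuity of the gradient. Second, fixed instances are given that are slow for all admissible step-sizes at all times, including a strongly convex one. Third, the step-size exponent at which convergence of the states breaks down is located. All lower bounds concern the iteration of [1], and they use a single periodic two-agent network with the weights proposed there.

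Section II collects preliminaries, Section III states the results, and Section IV proves them. Section V illustrates the mechanism and Section VI concludes. The intermediate lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations

Let $P_X$ be the Euclidean projection onto $X$, let $a^+=\max\{a,0\}$, and let $\chi(a)=\min\{1,a^+\}$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. It satisfies $\omega(cr)\le c\,\omega(r)$ for $c\ge1$. On $[0,1]$, we have $\omega(r)\ge r$, and $r\omega(r)$ is 2-Lipschitz. For $T\ge1$, define $r_T\in(0,1]$ and $\varepsilon_T$ by
$$T\,r_T\,\omega(r_T)=1,\qquad \varepsilon_T=\omega(r_T).$$
The Hölder modulus $\omega(r)=r^\nu$, $0<\nu\le1$, gives $\varepsilon_T=T^{-\nu/(1+\nu)}$.

### B. Graph Theory

The digraphs $\mathcal G(t)$ have $N$ nodes and contain all self-loops. If $i$ receives from $j$ at time $t$, then $A_{ij}(t)$ is the reciprocal of the in-degree of $i$, and $B_{ij}(t)$ is the reciprocal of the out-degree of $j$. All other entries vanish. The sequence is *balanced* if every $A(t)$ is doubly stochastic. It is *$H$-connected* if the union of any $H$ consecutive graphs is strongly connected.

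### C. Useful Lemmas

**Lemma 1** ([13]; see also [1, Lemmas 1 and 6]). Let $X$ be closed and convex, let $g$ be convex and differentiable, and let $\xi\in X$ satisfy $g(\xi)\le0$. For a point $v$, put $k=g^+(v)\nabla g(v)/\|\nabla g(v)\|^2$, with $k=0$ if $g(v)\le0$. For $0<\beta<2$, put $x=P_X(v-\beta k)$ and $\phi=v-\beta k-x$. Then
$$\|x-\xi\|^2\le\|v-\xi\|^2-\beta(2-\beta)\|k\|^2-\|\phi\|^2 .$$

**Lemma 2** ([4]; see also [1, Lemmas 4 and 5]). For an $H$-connected sequence, there are $\theta>0$, $\rho_0<1$, and $C$, depending only on $N$ and $H$, with the following properties.

(a) There are stochastic vectors $\pi(t)$ with entries at least $\theta$ and $\pi(t)^T=\pi(t+1)^TA(t)$. They can be taken constant for a static graph and uniform for a balanced sequence.

(b) The vectors $\mu(0)=\mathbf 1/N$, $\mu(t+1)=B(t)\mu(t)$ have entries at least $\theta$. Moreover, $\|B(t-1)\cdots B(s)d\|\le C\rho_0^{t-s}\|d\|$ whenever $\mathbf 1^Td=0$.

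## III. Main Results

### A. Problem Formulation

Consider
$$\min\ f(x)=\sum_{i=1}^Nf_i(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ x\in X_i,\ \ i=1,\dots,N. \tag{1}$$
Let $X_0$, $X^*$, and $f^*$ be the feasible set, the solution set, and the optimal value. Put $\mathcal U=\operatorname{conv}\bigcup_iX_i$.

**Assumption 1.** The sets $X_i$ are compact and convex, and $f_i,g_i$ are convex and continuously differentiable. Some point of the relative interior of $\bigcap_iX_i$ satisfies $g_i<0$ for all $i$.

**Assumption 2.** For some $R$ and all $x\in\mathcal U$,
$$\operatorname{dist}(x,X_0)\le R\max_i\max\{\operatorname{dist}(x,X_i),g_i^+(x)\}.$$

**Assumption 3.** The graph sequence is $H$-connected.

**Assumption 4.** For a modulus $\omega$, $\|\nabla f_i(x)-\nabla f_i(x')\|\le L\,\omega(\|x-x'\|)$ on $\mathcal U$.

Assumption 2 is Proposition 2 of [1]. It is listed as a hypothesis because compactness alone does not imply it, as two tangent discs show. The setting of [1] corresponds to $\omega(r)=r$. In the spirit of [1, Theorem 2], the error of a point is
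$$\mathcal E(x)=\operatorname{dist}(x,X_0)+f(P_{X_0}x)-f^*.$$

### B. Algorithm and Test Network

Write $G_i(t)=\alpha(t)\nabla f_i(x_i(t))$ and $\hat x_i(t)=\sum_jA_{ij}(t)x_j(t)$. The algorithm of [1] is
$$\begin{aligned}x_i(t+1)&=P_{X_i}\big(\hat x_i(t)-y_i(t)-\beta k_i(t)\big),\\ y_i(t+1)&=\sum_jB_{ij}(t)y_j(t)+G_i(t+1)-G_i(t).\end{aligned}\tag{2}$$
Here $x_i(0)\in X_i$, $y_i(0)=G_i(0)$, and $0<\beta<2$. The vector $k_i(t)$ is the step of Lemma 1 for $g_i$ at $\hat x_i(t)-y_i(t)$. A step-size sequence is *admissible* if it is positive, nonincreasing, and at most one.

The *test network* has two agents and period eight. At time $t=8k+\ell$, it uses:

- for $\ell=0$, both links, so all entries of $A$ and $B$ equal $1/2$;
- for $\ell=1,7$, only the link from agent 1 to agent 2, so $A=\begin{pmatrix}1&0\\ 1/2&1/2\end{pmatrix}$ and $B=\begin{pmatrix}1/2&0\\ 1/2&1\end{pmatrix}$;
- for $\ell=2,\dots,6$, no link, so $A=B=I$.

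A *planar test instance* uses this network, coordinates $x=(u,z)$, and
$$X_1=[-40,40]^2,\quad X_2=[-40,40]\times\{0\},\quad g_i\equiv-1,$$
$$x_1(0)=(26,-5),\qquad x_2(0)=(26,0).$$
Only the objectives remain to be chosen. For convex, continuously differentiable objectives, Assumptions 1–3 hold with $R=1$ and $H=8$.

### C. Main Theorems

**Theorem 1.** For every modulus $\omega$ and every $T\ge1$, there are two planar test instances satisfying Assumption 4 with $L=1$ and $\|\nabla f_i\|\le1$ that have the following properties.

(a) For every admissible step-size sequence, the two instances produce the same states, trackers, function values, and gradients up to time $T$.

(b) Every point $x$ satisfies $\mathcal E(x)\ge10^{-5}\varepsilon_T$ on at least one of the two instances.

Hence no output computed from the run has a smaller worst-case error.

**Theorem 2.** For $0<\nu\le1$, there are two fixed planar test instances satisfying Assumption 4 with $\omega(r)=r^\nu$ such that the following holds. Take any admissible step-size sequence, any $T\ge2$, and any convex combination $x$ of the states $x_i(t)$, $t\le T$.

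(a) On the first instance, $\mathcal E(x)\ge c\,T^{-\nu/(1+\nu)}(\ln T)^{-3}$, where $c>0$ depends only on $\nu$.

(b) On the second instance, $f$ is strongly convex and $\|x-x^*\|\ge T^{-\nu}$.

**Theorem 3.** Let $0<\nu<1$ and $\alpha(t)=(t+1)^{-\sigma}$ with $0<\sigma<1/(1+\nu)$. There is an instance in $\mathbb R^3$ on the test network, satisfying Assumptions 1–4 with $\omega(r)=r^\nu$, on which neither agent's state converges.

The next theorem supplies the corresponding upper bounds. Let $\tilde x_i(T)=\sum_{t\le T}\alpha(t)x_i(t)/\sum_{t\le T}\alpha(t)$.

**Theorem 4.** Let Assumptions 1–4 hold, and let the step-sizes be admissible.

(a) For every $T$,
$$\mathcal E(\tilde x_i(T))\le C\,\frac{1+\sum_{t\le T}\alpha(t)\omega(\alpha(t))}{\sum_{t\le T}\alpha(t)}.$$
The constant $C$ depends only on $N,H,\beta,R,L$, the diameter of $\mathcal U$, and local bounds on $\nabla f_i,\nabla g_i$. In particular, $\alpha(t)=r_T$ for $t\le T$ gives the error $O(\varepsilon_T)$.

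(b) If $\sum\alpha(t)=\infty$ and $\sum\alpha(t)\omega(\alpha(t))<\infty$, all states converge to a common solution.

(c) If $f$ is strongly convex, $\omega(r)=r^\nu$, and $\alpha(t)=b/(t+b)$ with $b$ large enough, then $\|x_i(t)-x^*\|=O(t^{-\min\{\nu,1/2\}})$.

(d) If the graph sequence is static or balanced, then (a)–(c) hold with $\omega(r)=r$ and $\nu=1$, without Assumption 4.

**Remark 1.** For $\omega(r)=r$, Theorem 1 shows that only the logarithm can be removed from the rate of [1]. Theorem 2(b) excludes a linear rate under strong convexity. Also, $\varepsilon_T=O(T^{-1/2})$ if and only if $\omega(r)=O(r)$, so Lipschitz continuity is exactly the modulus that this rate requires.

**Remark 2.** For $1/2<\sigma<1/(1+\nu)$, the step-sizes in Theorem 3 meet all the conditions imposed in [1]. Thus [1, Theorem 1] does not extend to any Hölder class with $\nu<1$.

## IV. Proofs of Main Theorems

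### A. Road Map

1. Lemma 3 computes one period of the test network. One gradient in each period acts with the wrong sign. The constraint of agent 2 displaces agent 1 so that this gradient is evaluated at the highest point visited in the period.
2. Lemma 4 shows that a sharp increase of the slope then becomes a barrier, which opens only when the step-size is comparable to its width.
3. One barrier gives Theorem 1, through the classical two-instance argument [14]. A staircase of barriers gives Theorem 2. Sliding along barriers in alternating directions gives Theorem 3.
4. Lemma 5 bounds the consensus error pointwise. Combined with the distance recursion used in [1], it gives Theorem 4.

### B. Preparatory Works

Put $\eta=10^{-3}$. A *free run* is iteration (2) on the test network, from the above initial states, in which agent 1 does not project and agent 2 projects onto the line $z=0$. Its gradients are
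$$\nabla f_1(x_1(t))=\gamma(t)(1,1),\qquad\nabla f_2(x_2(t))=(0,1),\qquad0\le\gamma(t)\le\eta .$$
Call $w(t)=u_1(t)+z_1(t)$ the *query*. In period $k$, write $a_k=\alpha(8k)$ and $\Gamma_\ell=\alpha(8k+\ell)\gamma(8k+\ell)$.

**Lemma 3.** For a free run with admissible step-sizes, there are numbers $U_k,Z_k,\zeta(t)$ with $U_0=26$ and $Z_0=5/2$ such that
$$U_{k+1}-U_k=\tfrac3{32}\Gamma_0+\tfrac{11}{16}\Gamma_1-\tfrac34(\Gamma_2+\dots+\Gamma_6)-\tfrac18\Gamma_7, \tag{3}$$
$$Z_{k+1}=\tfrac12Z_k+\tfrac98a_k,\qquad \tfrac94a_k\le Z_{k+1}\le Z_k. \tag{4}$$
For $t=8k+\ell$ with $0\le\ell\le7$,
$$|u_i(t)-U_k|\le9\eta Z_k,\qquad|z_1(t)|\le6,\qquad|w(t)-U_k+\zeta(t)|\le Z_k/40. \tag{5}$$
Here $Z_k\le\zeta(t)\le2Z_k$, $\zeta(8k+1)=Z_k$, and $\zeta(8k+\ell)\ge Z_k+a_k/2$ for $\ell\ge2$.

A triple $(p,\delta,\lambda)$ of positive numbers with $p\le10$ is a *corner* of the run if $\gamma(t)\le\lambda$ whenever $w(t)\le p$, and $\gamma(t)\ge6\lambda$ whenever $w(t)\ge p+\delta$.

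**Lemma 4.** Consider a free run with admissible step-sizes.

(a) For every corner, $U_k\ge p+1.1Z_k$ whenever $Z_k\ge20\delta$.

(b) For every corner, $U_k\ge p-\delta-35\lambda\delta k$ and $u_i(t)\ge p-2\delta-5\lambda\delta t$ at all times.

(c) If some $S$ satisfies $S\le\gamma(t)\le2S$ whenever $w(t)\ge20$, then $U_k$, $u_i(t)$, and $w(t)$ never exceed $27$.

When (c) applies, the free run therefore coincides with the true run as long as $u_i\ge-40$.

For the upper bounds, put $s(t)=P_{X_0}\big(\sum_i\pi_i(t)x_i(t)\big)$ and $V_t(\xi)=\sum_i\pi_i(t)\|x_i(t)-\xi\|^2$. For $\rho\in(0,1)$, define
$$\bar\alpha(0)=1,\qquad\bar\alpha(t+1)=\rho\bar\alpha(t)+(1-\rho)\alpha(t),\qquad e(t)=\bar\alpha(t)-\alpha(t)+\rho^t.$$
Then $\bar\alpha\ge\alpha$ and $\rho\bar\alpha(t)\le\bar\alpha(t+1)\le\bar\alpha(t)$. Telescoping gives $\sum_te(t)\le2/(1-\rho)$.

**Lemma 5.** Under Assumptions 1–3, there is $\rho\in(0,1)$ such that, for all admissible step-sizes and all $\xi\in X_0$,
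$$\|y_i(t)\|+\|x_i(t)-s(t)\|+\|x_i(t+1)-s(t)\|\le C\bar\alpha(t), \tag{6}$$
$$V_{t+1}(\xi)\le V_t(\xi)-2\sum_i\pi_i(t+1)\langle y_i(t),\hat x_i(t)-\xi\rangle+C\bar\alpha(t)^2. \tag{7}$$
If Assumption 4 also holds, then
$$E(t):=\max_i\|y_i(t)-\mu_i(t)\alpha(t)\nabla f(s(t))\|\le C\big(\alpha(t)\omega(\alpha(t))+e(t)\big). \tag{8}$$

### C. Proof of Theorem 1

Put $\delta=r_T/20$ and $\lambda=10^{-4}\omega(\delta)$, so that $\varepsilon_T/20\le10^4\lambda\le\varepsilon_T$. Let $f_2=z$ and $f_1=h(u+z)$ with $h(10)=0$. The two instances are defined by
$$h'(w)=\lambda+5\lambda\chi\Big(\frac{w-10}\delta\Big),$$
$$h'(w)=\lambda\max\{-1,\min\{w,1\}\}+5\lambda\chi\Big(\frac{w-10}\delta\Big).$$
In both cases, the increment of $h'$ over a length $r$ is at most $7\lambda\min\{1,r/\delta\}\le7\lambda\,\omega(r)/\omega(\delta)$. Hence Assumption 4 holds with $L=1$.

The first instance has the corner $(10,\delta,\lambda)$, and $\lambda\delta T\le10^{-5}$. By Lemma 4, up to time $T$ we have $U_k\ge9$ and $9\le u_i\le27$. By (5), all queries satisfy $w(t)\ge9-2.025Z_0>1$. The two functions $h$ agree on $[1,\infty)$, which proves (a).

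For (b), write $P_{X_0}x=(u,0)$. The error is at least $\lambda(u+40)$ on the first instance and at least $\lambda(-1-u)^+$ on the second. One of these exceeds $19\lambda\ge10^{-5}\varepsilon_T$. ∎

### D. Proof of Theorem 2

Let $f_2=z+z^2/2$. Its gradient is $(0,1)$ at every state of agent 2. Let $f_1=h(u+z)$, where
$$h'(w)=\frac\eta2\Big[m\,\chi\Big(\frac w{40}\Big)+\sum_{j\ge0}8^{-j}\chi\Big(\frac{w-p_j}{\delta_j}\Big)\Big],\qquad\delta_j=\frac{8^{-j/\nu}}{16}.$$
For (a), take $m=0$ and $p_j=10/(j+1)$. For (b), take $m=1/5$ and $p_j=10\cdot8^{-j}$. In both cases $0\le h'\le\eta$, and the ramps $[p_j,p_j+\delta_j]$ are disjoint.

An interval of length $r$ meets at most two ramps partially, and every ramp that it contains has $\delta_j\le r$. The increment of the sum over that interval is therefore at most $4(16r)^\nu$. Thus Assumption 4 holds.

Put $\lambda_j=h'(p_j)$. Then $\lambda_j\le\frac\eta2\,8^{-j}(\frac1{20}+\frac17)\le\frac\eta{10}8^{-j}$. Since $h'$ rises by at least $\frac\eta2\,8^{-j}$ across ramp $j$, each $(p_j,\delta_j,\lambda_j)$ is a corner. Lemma 4(c) applies as well. Letting $j\to\infty$ in Lemma 4(b) gives $u_i\ge0$, so the run is free forever. The first coordinate of $x$ satisfies
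$$u\ge p_j-2\delta_j-8^{-j}\delta_jT\qquad\text{for every }j. \tag{9}$$

*(a)* Choose the least $j$ with $8^{-j}\delta_jT\le(j+2)^{-2}$. Since $\delta_j\le(j+2)^{-2}$, (9) gives $u-p_{j+1}-\delta_{j+1}\ge6(j+2)^{-2}$. On this stretch $h'\ge\frac\eta2\,8^{-j-1}$, so
$$\mathcal E(x)\ge3\eta\,8^{-j-1}(j+2)^{-2}.$$
Minimality gives $j=O(\ln T)$ and $8^{-j}\ge c\,(T(j+2)^2)^{-\nu/(1+\nu)}$. The claim follows because $2\nu/(1+\nu)\le1$.

*(b)* Choose the least $j$ with $\delta_jT\le1$. Then $8^{-j}\ge T^{-\nu}/8$, and (9) gives $u\ge8\cdot8^{-j}\ge T^{-\nu}$.

It remains to make $f$ strongly convex without changing the run. Given $k$, take the least $j$ with $20\delta_j\le Z_k$. Then $Z_k\le p_j$. This is clear for $j=0$, and otherwise $Z_k<20\delta_{j-1}\le p_j$. Lemma 4(a) and (5) now give $w(t)\ge p_j-0.925Z_k\ge0$ throughout period $k$.

All queries thus lie in $[0,27]$, so we may replace $\chi(w/40)$ by $w/40$. After this change, $h$ and $f$ are strongly convex and $x^*=(0,0)$. ∎

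### E. Proof of Theorem 3

Add a coordinate $v\in[-1,1]$ to both sets, with $v_i(0)=0$. Projection onto a box acts coordinatewise, so Lemmas 3 and 4 still describe $(u,z)$.

Let $\Phi(a)=\int_0^a\chi$. For multiples $T_1<T_2<\cdots$ of $32$, chosen below, put
$$p_j=8^{-j},\qquad\delta_j=\alpha(T_j)/10,\qquad\lambda_j=\eta\,8^{-j}\delta_j^\nu/13 .$$
Take $f_2=z$ and $f_1=h(u+z,v)$, where
$$h(w,v)=\sum_{j\ge1}\lambda_j\Big[12\delta_j\Phi\Big(\frac{w-p_j}{\delta_j}\Big)+\frac{p_j}8\Phi\Big(\frac{w-p_j(2+(-1)^jv)/4}{p_j/8}\Big)\Big].$$
Require $\delta_j\le p_j/8$ and $\lambda_{j+1}\le\lambda_j/100$. The $j$th term is convex, and its gradient has Hölder constant $O(8^{-j})$. Hence Assumption 4 holds, and $0\le\partial_wh\le\eta$.

For $|v|\le1$, the $j$th term vanishes when $w\le p_j/4=2p_{j+1}$. Its second summand is affine when $w\ge7p_j/8$, and its first summand is affine when $w\ge p_j+\delta_j$. It follows that $(p_j,\delta_j,2\lambda_j)$ is a corner. As before, $0\le u_i\le27$ and the run in $(u,z)$ is free. Lemma 4(a) gives
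$$U_k\ge p_j\qquad\text{for }8k\le T_j. \tag{10}$$

Fix $T_1,\dots,T_{j-1}$ and let $T=T_j$ be large. The following estimates are uniform in the later choices. Since $\nu<1$ and $\sigma(1+\nu)<1$,
$$\alpha(T)/\lambda_j\to0,\qquad\lambda_j\alpha(T)T\to\infty. \tag{11}$$
On $[T/4,T]$, (4) gives $Z_k=O(\alpha(T))$. The agents average at the start of each period. Hence their $v$-coordinates differ by $O(\alpha(T))$, as do the points $(w(t),v_1(t))$ within one period.

*Descent to the barrier.* Suppose that $U_k\ge1.5p_j$ in this time range. The terms of index at least $j$ are then affine at all queries of the period. The earlier terms have Lipschitz gradients, with a constant independent of $T$. So all slopes $\gamma(t)$ in the period equal $S+O(\alpha(T))$ for some $S\ge\lambda_j$.

The coefficients in (3) sum to $-99/32$, and $\alpha$ varies within the period by a factor $1+O(1/T)$. By (11), $U_{k+1}\le U_k-\lambda_j\alpha(T)$. Again by (11), $U_k$ falls below $1.5p_j$ before time $T/2$. It then stays below $1.5p_j+O(\alpha(T))$ until time $T$. Together with (10), this gives
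$$7p_j/8\le w(t)\le2p_j\qquad(T/2\le t\le T).$$

*Sliding along the barrier.* In this strip the earlier terms vanish, and $\partial_vh=-(-1)^j\kappa$ for a constant $\kappa\ge\lambda_jp_j/8$. Suppose that neither $v_i$ reaches $(-1)^j$ during $[T/2,T]$. Any clipping then occurs at the opposite face, so it moves $v_i$ toward $(-1)^j$.

The derivation of (3) applies to the coordinate $v$ and does not use the sign of the gradient. Since $A(t)$ has nonnegative entries, clipping turns it into an inequality in the favorable direction. The analogue of $U_k$ therefore moves toward $(-1)^j$ by at least $\kappa\alpha(T)$ in each of $T/16$ periods. That quantity is bounded by $2$ in absolute value, which contradicts (11) for large $T$.

Choose each $T_j$ large enough for these estimates. Both $1$ and $-1$ are then cluster values of each $v_i(t)$. ∎

### F. Proof of Theorem 4

Let $\xi\in X^*$. Insert (6) and the definition of $E(t)$ into (7). Convexity, together with $\sum_i\pi_i(t+1)\mu_i(t)\ge\theta$, gives
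$$V_{t+1}(\xi)\le V_t(\xi)-2\theta\alpha(t)\big(f(s(t))-f^*\big)+C\big(E(t)\sqrt{V_t(\xi)}+\bar\alpha(t)^2\big). \tag{12}$$
Also, $\bar\alpha^2\le\bar\alpha\,\omega(\bar\alpha)\le\alpha\,\omega(\alpha)+2e$.

*(a)* Since $V_t$ is bounded, summing (12) and using (6) and (8) gives
$$\sum_{t\le T}\alpha(t)\big[f(s(t))-f^*+\|x_i(t)-s(t)\|\big]\le C\Big(1+\sum_{t\le T}\alpha(t)\omega(\alpha(t))\Big).$$
Let $\tilde s\in X_0$ be the $\alpha$-weighted average of $s(t)$. Then $\mathcal E(\tilde x_i)\le C\|\tilde x_i-\tilde s\|+f(\tilde s)-f^*$, and Jensen's inequality finishes the proof.

*(b)* The errors in (12) are summable. Hence $V_t(\xi)$ converges for each $\xi\in X^*$, and $\liminf f(s(t))=f^*$. A subsequence of $s(t)$ therefore tends to some $\xi\in X^*$. Since $\bar\alpha\to0$, (6) shows that $V_t(\xi)\to0$ for this $\xi$.

*(c)* Here $\bar\alpha(t)=O(1/t)$, $e(t)=O(t^{-2})$, and $E(t)=O(t^{-1-\nu})$. Strong convexity and (6) give $f(s(t))-f^*\ge cV_t(x^*)-C\bar\alpha(t)^2$. By Young's inequality, (12) becomes
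$$V_{t+1}\le\big(1-c\theta\alpha(t)\big)V_t+O(t^{-1-2\nu}+t^{-2}).$$
For $c\theta b>1$, the standard induction [15] yields $V_t=O(t^{-\min\{2\nu,1\}})$.

*(d)* Now $\pi$ is constant. By (6), the sum in (7) equals $\langle\sum_i\pi_iy_i,s(t)-\xi\rangle+O(\bar\alpha^2)$. Convexity of each $f_j$ and (6) give
$$\Big\langle\sum_jG_j(t),s(t)-\xi\Big\rangle\ge\alpha(t)\big(f(s(t))-f^*\big)-C\bar\alpha(t)^2 .$$
In the balanced case, $\sum_i\pi_iy_i=N^{-1}\sum_jG_j$. Thus (12) holds with $E=0$ and $1/N$ in place of $\theta$.

In the static case, let $\mu_\infty$ be the stochastic vector fixed by $B$, and put $c_0=\pi^T\mu_\infty>0$. The system $\psi^T(I-B)=\pi^T-c_0\mathbf 1^T$ is solvable because its right side annihilates $\mu_\infty$. With $Q(t)=\sum_i\psi_i(y_i(t)-G_i(t))=O(\bar\alpha(t))$, iteration (2) gives
$$\sum_i\pi_iy_i(t)=c_0\sum_jG_j(t)+Q(t)-Q(t+1).$$
Put $\Psi(t)=\langle Q(t),s(t)-\xi\rangle=O(\bar\alpha(t))$. Since $\|s(t+1)-s(t)\|=O(\bar\alpha(t))$, inequality (12) holds for $V_t-2\Psi(t)$, with $E=0$ and $c_0$ in place of $\theta$.

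In both cases, the arguments for (a)–(c) apply with $\omega(r)=r$. ∎

## V. A Worked Example

For a constant step-size $a$, the offsets in Lemma 3 approach the following values.

| Position $\ell$ in the period | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Offset $\zeta/a$ | 17/4 | 9/4 | 11/4 | 3 | 13/4 | 7/2 | 15/4 | 4 |
| Coefficient in (3) | 3/32 | 11/16 | −3/4 | −3/4 | −3/4 | −3/4 | −3/4 | −1/8 |

Let the slope rise from $\lambda$ to $6\lambda$ over a width much smaller than $a$. If all queries lie below the corner, $U_k$ moves downhill by $\frac{99}{32}a\lambda$ per period. To get there, it must cross a zone where only the query at $\ell=1$ lies above the corner. In that zone it moves *uphill* by $\frac{11}{32}a\lambda$ per period.

The cause is that half of this gradient is pushed to agent 2 and remains in its tracker during the silent steps. Meanwhile agent 1, which has the larger influence on the consensus value, carries the opposite correction.

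## VI. Conclusion

For the constrained push-pull iteration of [1], with admissible step-sizes and regular constraints, the modulus of continuity of the gradients determines the worst-case convex rate up to constants. Lipschitz gradients are necessary for the rate $T^{-1/2}$ over time-varying unbalanced topologies, although they are not needed over static or balanced ones.

Three cases are not settled here: the borderline exponent $\sigma=1/(1+\nu)$, the exact strongly convex exponent for $\nu>1/2$, and non-monotone step-sizes.

## Appendix

**Proof of Lemma 3.** Write $\Gamma(t)=\alpha(t)\gamma(t)$. The $u$-components of $y_1,y_2$ are $\Gamma-q$ and $q$, where $q(0)=0$. The update of $q$ is $q^+=\Gamma/2$ for $\ell=0$, $q^+=(\Gamma+q)/2$ for $\ell=1,7$, and $q^+=q$ otherwise. Index time within period $k$ by $\ell$. Then
$$q_1=\tfrac12\Gamma_0,\qquad q_2=\dots=q_7=\tfrac14\Gamma_0+\tfrac12\Gamma_1,\qquad q_8=\tfrac18\Gamma_0+\tfrac14\Gamma_1+\tfrac12\Gamma_7 .$$

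Let $\bar u_k$ be the mean of $u_1(8k)$ and $u_2(8k)$, and put $\Sigma=\Gamma_2+\dots+\Gamma_6$. At $\ell=7$,
$$u_1=\bar u_k+q_0-\tfrac12\Gamma_0-\Gamma_1-\Sigma+5q_2,\qquad u_2=\bar u_k-\Gamma_0-5q_2 .$$
One more step gives
$$\bar u_{k+1}=\tfrac34u_1+\tfrac14u_2-\tfrac12\Gamma_7=\bar u_k+\tfrac34q_0+\tfrac12\Gamma_1-\tfrac34\Sigma-\tfrac12\Gamma_7 .$$
Hence $U_k=\bar u_k+\frac34q(8k)$ satisfies (3).

The $z$-component of $y_1$ is $b+\Gamma-q$, where $b$ is agent 1's share of agent 2's scaled gradient. We have $b(0)=0$. In period $k$, $b$ equals $a_k/2$ at $\ell=1$, $a_k/4$ at $\ell=2,\dots,7$, and $a_k/8$ at $\ell=8$. Since $z_2=0$, we can write $z_1=-\zeta+z'$, where
$$\zeta^+=A_{11}\zeta+b,\quad\zeta(0)=5,\qquad (z')^+=A_{11}z'-(\Gamma-q),\quad z'(0)=0 .$$

Put $Z_k=\zeta(8k+1)$. Then $\zeta(8k+\ell)=Z_k+\ell a_k/4$ for $2\le\ell\le8$, and $Z_{k+1}=\zeta(8k+8)/2+a_k/8$. Starting from $Z_0\ge\frac94a_0$, induction gives (4) and the stated bounds on $\zeta$.

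For $t\ge1$ we have $|\Gamma-q|\le8\eta b$, and $|z'(1)|\le\eta$. Hence $|z'|\le8\eta\zeta\le16\eta Z_k$, and $|z_1|\le6$.

In period $k$, both $u$-components of the trackers are at most $\eta Z_k/2$ in absolute value. Therefore $|u_i(8k+\ell)-\bar u_k|\le4\eta Z_k$ for $1\le\ell\le8$. For $k\ge1$, the preceding period gives $|u_i(8k)-\bar u_k|\le4\eta Z_{k-1}\le8\eta Z_k$, and for $k=0$ this difference is zero. Finally, $|U_k-\bar u_k|\le\eta Z_k/2$. These bounds prove (5). ∎

**Proof of Lemma 4.** By (3) and (4), $|U_{k+1}-U_k|\le\frac{31}8\eta a_k\le2\eta Z_k$.

*(a)* The inequality holds at $k=0$. Suppose that $Z_k\ge20\delta$ and $U_k\ge p+1.1Z_k$. We show that $U_{k+1}\ge p+1.1Z_{k+1}$ in three cases.

- If $U_k\ge p+1.102Z_k$, the bound on the increment suffices.
- If $Z_k\ge3a_k$, then $Z_{k+1}\le\frac78Z_k$, and the same bound suffices.
- Otherwise, $a_k/2>Z_k/6$. By (5), $w(8k+1)\ge p+0.075Z_k\ge p+\delta$. For $2\le\ell\le7$, (5) gives $w(8k+\ell)\le p+(0.127-\frac16)Z_k<p$. Since $\Gamma_0\ge0$ and $\alpha$ is nonincreasing, (3) yields
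$$U_{k+1}-U_k\ge\alpha(8k+1)\lambda\Big(6\cdot\tfrac{11}{16}-\tfrac{31}8\Big)>0 .$$

*(b)* The preceding induction gives $U_k\ge p+1.1Z_k$, and hence $u_i\ge p$, up to and including the first period with $Z_k<20\delta$. From that period on, $a_k<9\delta$.

If $U_k\ge p$, then $U_{k+1}\ge p-\delta$. If $U_k<p$, every query of the period lies below $p$, so $U_{k+1}\ge U_k-35\lambda\delta$. This proves the bound on $U_k$, and (5) gives the bound on $u_i$.

*(c)* If $U_k\ge26$, all queries of the period exceed $20$. Then
$$U_{k+1}-U_k\le\tfrac{25}{16}Sa_k-\tfrac{31}8Sa_{k+1}\le2\eta(a_k-a_{k+1}).$$
If $U_k<26$, then $U_{k+1}\le26+5\eta$. Thus $U_k\le26+7\eta$ always, and (5) completes the proof. ∎

**Proof of Lemma 5.** Put $\Delta_j(t)=G_j(t)-G_j(t-1)$, with $G_j(-1)=0$. Since $\sum_jy_j=\sum_jG_j$, Lemma 2(b) gives
$$\Big\|y_i(t)-\mu_i(t)\sum_jG_j(t)\Big\|\le C\sum_{r\le t}\rho_0^{t-r}\max_j\|\Delta_j(r)\|. \tag{13}$$
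For $\rho^2>\rho_0$, this implies $\|y_i(t)\|\le C\bar\alpha(t)$.

Let $\phi_i$ be the projection residual of Lemma 1, and define
$$D_t=\sum_i\pi_i(t+1)\Big[\sum_jA_{ij}(t)\|x_j-\hat x_i\|^2+\beta(2-\beta)\|k_i\|^2+\|\phi_i\|^2\Big].$$
Lemmas 1 and 2(a), with the variance identity for convex combinations, give (7) with the additional term $-D_t$ on the right.

Let $d=\sum_{r=t}^{t+H-1}D_r$. During this window, each state moves by $O(\sqrt d+\bar\alpha(t))$ per step, and the endpoints of each active link differ by $O(\sqrt d)$. By connectivity, all states at time $t$ are within $O(\sqrt d+\bar\alpha(t))$ of one another. Also $x_i(t)\in X_i$ and $g_i^+(\hat x_i-y_i)\le C\|k_i\|\le C\sqrt d$. Assumption 2 therefore yields
$$W_t:=\min_{\xi\in X_0}V_t(\xi)=V_t(s(t))\le C\big(d+\bar\alpha(t)^2\big),$$
where the coefficient of $d$ does not depend on $\rho$.

Apply the strengthened form of (7) over the window with $\xi=s(t)$. Each step increases $\sqrt{V(\xi)}$ by at most $C\bar\alpha(t)$, so
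$$W_{t+H}\le W_t-d+C\bar\alpha(t)\sqrt{W_t}+C\bar\alpha(t)^2\le(1-c)W_t+C\bar\alpha(t)^2,$$
with $c>0$ independent of $\rho$. Choose $\rho$ so that also $\rho^{2H}>1-c$. Induction gives $W_t\le C\bar\alpha(t)^2$. One further step of (7) then proves (6).

Under Assumption 4, (6) gives, for $r\ge1$,
$$\|\Delta_j(r)\|\le C\big[\alpha(r-1)-\alpha(r)+\bar\alpha(r)\omega(\bar\alpha(r))\big].$$
The two parts are summed using
$$\sum_{1\le r\le t}\rho^{t-r}\big(\alpha(r-1)-\alpha(r)\big)\le\bar\alpha(t)-\alpha(t),$$
$$\bar\alpha(r)\omega(\bar\alpha(r))\le\rho^{-2(t-r)}\bar\alpha(t)\omega(\bar\alpha(t)).$$
Thus the right side of (13) is at most $C(\bar\alpha\,\omega(\bar\alpha)+e)$. Moreover, $\|\sum_jG_j(t)-\alpha(t)\nabla f(s(t))\|\le C\alpha\,\omega(\bar\alpha)$. Since $\bar\alpha\,\omega(\bar\alpha)\le\alpha\,\omega(\alpha)+2e$, (8) follows. ∎
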